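# GENERAL VARIATIONAL INCLUSIONS AND QUASI-UMBILICAL RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a maximal monotone mapping on a real Hilbert space of dimension at least four. We ask when the general variational inclusion $f\in N(x,y,z)+M(gu)$ is solvable for every strongly monotone Lipschitz $g$, provided only that the principal term is strongly monotone and Lipschitz and its modulus exceeds the Lipschitz constant of the multivalued terms. If $M$ has bounded domain or bounded range, we prove that this happens exactly when its resolvent is quasi-umbilical. In finite dimensions, this means that the derivative of the resolvent is almost everywhere a scalar matrix plus a matrix of rank at most one. If the condition fails, then for suitable data an arbitrarily small perturbation with at most three values at each point leaves no solution. The closed convex constraint sets with this solvability property are precisely the balls, the segments and the whole space.

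*2020 Mathematics Subject Classification:* 49J40, 47J22, 47H04, 47H05.

*Key words and phrases:* general variational inclusion, resolvent, nonconvex values, characterization of balls.

## 1. Introduction

Variational inequalities that constrain $gu$, rather than the unknown $u$, were introduced by Noor [9]. They were extended to inclusions by Hassouni-Moudafi [4] and Noor [10]. Liu-Ume-Kang [7] considered the inclusion $f\in N(x,y,z)+M(gu)$, where $x,y,z$ are chosen from multivalued mappings whose values need not be convex or compact. Their existence theorems apply to every maximal monotone $M$, but they require an inequality that ties $g$ to the other data and forces $I-g$ to be a contraction.

Other results allow $g$ to be far from the identity; see Pang-Yao [12], Amini-Harandi-László [1], Le-Dao-Théra [5] and Le-Mazgouri-Théra [6]. These ask that the operator and $g$ form a monotone pair, or use topological arguments for single-valued operators. Two strongly monotone mappings need not form a monotone pair, and such topological arguments do not survive nonconvex values.

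In this paper, we determine for which $M$ the inequality in [7] can be replaced by the condition needed for $M=0$, which does not involve $g$. We work in Hilbert spaces of dimension at least four, finite or infinite. We show that the resolvent of $M$ must be quasi-umbilical. This condition is also sufficient if the resolvent is asymptotically radial, as it is when $M$ has bounded domain or range. No smoothness of the resolvent is assumed. We then classify all normal cone operators, and all subdifferentials of continuous sublinear functions, that have this property. As far as we know, the question has not been considered before.

Our iteration follows a nested family of separating sets, on each of which the resolvent agrees with a homothety. It was suggested by two known facts. Lipschitz mappings with derivative of rank at most one factor through trees (Esmayli-Hajłasz [3], after Wenger-Young [14]), and continuous multivalued mappings of dendrites have fixed points (Plunkett [13]). Neither fact is used in the proofs. We do use Nadler's selection technique [8]. Our counterexample builds on the classical fixed-point-free mappings of a disc with at most three values (O'Neill [11]; see also Bott [2]).

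## 2. Preliminaries

Throughout, $H$ is a real Hilbert space with $\dim H\ge4$. We write $U(x,t)$ for an open ball and $P_K$ for the projection onto a closed convex set $K$. The family $CB(H)$ of nonempty closed bounded sets carries the Hausdorff metric. The resolvent $J_M=(I+M)^{-1}$ of a maximal monotone $M:H\to2^H$ is monotone and nonexpansive.

Let $g:H\to H$, $N:H^3\to H$, $A,B,C:H\to CB(H)$ and $f\in H$. The *general variational inclusion* of [7] asks for $u\in H$, $x\in Au$, $y\in Bu$, $z\in Cu$ with

$$f\in N(x,y,z)+M(gu).\tag{2.1}$$

Equivalently,

$$gu=J_Mw,\qquad w=gu+f-N(x,y,z).\tag{2.2}$$

Two special cases will be treated completely.

(a) If $M=\partial I_K$ is the normal cone operator of a nonempty closed convex set $K$, then $J_M=P_K$, and (2.1) reads
$$gu\in K,\qquad \langle N(x,y,z)-f,\,v-gu\rangle\ge0\quad\text{for all }v\in K.$$

(b) If $M=\partial\varphi$ with $\varphi$ continuous and sublinear, then (2.1) reads
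$$\langle N(x,y,z)-f,\,v-gu\rangle\ge\varphi(gu)-\varphi(v)\quad\text{for all }v\in H.$$

**Definition 2.1.** The data $(g,N,A,B,C)$ are *admissible* if the following conditions hold.

1. The mapping $g$ is strongly monotone with constant $\sigma>0$ and Lipschitz with constant $\delta$.
2. The mapping $N$ is Lipschitz in its three arguments with constants $\beta_1,\beta_2,\beta_3$, and $A,B,C$ are Lipschitz with constants $\mu_1,\mu_2,\mu_3$.
3. $\langle N(x,y,z)-N(x',y,z),u-u'\rangle\ge\alpha\|u-u'\|^2$ for all $x\in Au$, $x'\in Au'$ and $y,z\in H$.
4. $\ell:=\beta_2\mu_2+\beta_3\mu_3<\alpha$.

We call $M$ *unconditional* if (2.1) has a solution for all admissible data and all $f\in H$.

**Remark 2.1.** Condition 4 cannot be dropped even for $M=0$: take $N=x+y$, $A=I$, $B=-I$ and $f\ne0$. In its place, the proof of Theorem 4.1 in [7] uses a number $\rho>0$ with

$$2\sqrt{1-2\sigma+\delta^2}+\sqrt{1-2\rho\alpha+\rho^2\beta_1^2\mu_1^2}+\rho\ell<1.\tag{2.3}$$

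Since $\alpha\le\beta_1\mu_1$ there, (2.3) implies condition 4.

**Definition 2.2.** A Lipschitz mapping $J:H\to H$ is *quasi-umbilical* if, for every $w\in H$ and all mutually orthogonal two-dimensional subspaces $E,E'$, the mapping
$$E\ni e\mapsto P_{E'}J(w+e)\in E'$$
has singular derivative almost everywhere. We denote by $\mathcal Q(H)$ the class of monotone nonexpansive quasi-umbilical mappings.

The name is borrowed from hypersurface theory, for the following reason.

**Lemma 2.1.** *Let $n\ge4$. A Lipschitz mapping $J:\mathbb R^n\to\mathbb R^n$ is quasi-umbilical if and only if $DJ(w)=c(w)I+R(w)$ almost everywhere, with $c(w)\in\mathbb R$ and $\operatorname{rank}R(w)\le1$.*

*Proof.* All blocks $P_{E'}T|_E$ of a matrix $T$ are singular if and only if $x,y,Tx,Ty$ are linearly dependent for all $x,y$. This clearly holds if $\operatorname{rank}(T-cI)\le1$.

Conversely, suppose it holds and $T$ is not scalar. Choose $x$ with $x,Tx$ independent, and let $\pi$ be the quotient mapping by their span. Then $\pi y$ and $\pi Ty$ are always dependent. Since $\operatorname{rank}\pi\ge2$, it follows that $\pi T=c\pi$ for some $c$. Thus $R=T-cI$ has range in $\ker\pi$. If $R$ had rank two, then for generic $y,y'$ both pairs $Ry,Ry'$ and $\pi y,\pi y'$ would be independent. Then $y,y',Ty,Ty'$ would be independent, a contradiction.

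The "only if" part now follows from Fubini's theorem, applied to a countable dense set of pairs $(E,E')$. For the "if" part, Fubini's theorem gives the condition of Definition 2.2 for almost every $w$. It extends to all $w$, because Jacobians converge in distributions under uniform convergence with bounded Lipschitz constants. □

Let $\mathcal P$ be the set of *homotheties* $p(w)=c_pw+b_p$ with $c_p\in[0,1]$ and $b_p\in H$, topologized as $[0,1]\times H$. Distinct homotheties agree at no more than one point. For a mapping $J$, put
$$Z_p=Z_p(J)=\{w:Jw=p(w)\}.$$

**Definition 2.3.** A *cell* of $J$ is a pair $(O,p)$, where $O$ is a nonempty connected open set, $p\in\mathcal P$, and $J=p$ on $\partial O$. To *fill* the cell is to replace $J$ by $p$ on $O$.

**Lemma 2.2.** (i) *Filling a cell preserves the class $\mathcal Q(H)$. If $J\in\mathcal Q(H)$ and $V$ is a subspace with $4\le\dim V<\infty$, then $P_VJ|_V\in\mathcal Q(V)$.*

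(ii) *Let $O$ be a nonempty connected open set, and let $Z$ be a closed set with at most one point in $O$. Then $O\setminus Z$ lies in one component $G$ of $H\setminus Z$. The set $O\cup G$ is connected and open, $G$ is dense in it, and $\partial(O\cup G)\subset Z\setminus O$.*

*Proof.* (i) To compare the values of the filled mapping at a point in $O$ and a point outside $O$, split the segment joining them at a point of $\partial O$. This gives monotonicity and nonexpansiveness. On each plane, the derivative of the filled mapping agrees almost everywhere with that of $J$ or that of $p$, so the filled mapping is quasi-umbilical. The assertion about $V$ is immediate.

(ii) The set $O\setminus Z$ is connected and dense in $O$, and $\partial G\subset Z$. □

**Lemma 2.3.** *There is a Lipschitz mapping $Y:\mathbb R^2\to CB(\mathbb R^2)$ whose values are subsets of the unit circle with at most three points, such that $Y(\zeta)=\{-\zeta/\|\zeta\|\}$ for $\|\zeta\|\ge1$.*

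*Proof.* Consider the space of nonempty subsets of the circle with at most three points. It suffices to contract the loop $\gamma(t)=\{e^{2\pi it}\}$ in this space by a Lipschitz homotopy.

Put $\beta(t)=\gamma(t)\cup\{1\}$, $t_1=\min(2t,1)$ and $t_2=\max(2t-1,0)$. Then
$$\Gamma(s,t)=\{e^{2\pi i((1-s)t+st_1)},\ e^{2\pi i((1-s)t+st_2)}\}$$
is a based Lipschitz homotopy from $\gamma$ to $\beta*\beta$, and $\Gamma\cup\{1\}$ is one from $\beta$ to $\beta*\beta$. In the group of based Lipschitz loops modulo Lipschitz homotopy, we obtain $[\gamma]=[\beta]^2=[\beta]$. Hence $[\beta]$ and $[\gamma]$ are trivial. □

## 3. Iterative algorithms

We first show that a mapping in $\mathcal Q(H)$ has many sets $Z_p$ that separate the space.

**Lemma 3.1.** *Let $n\ge4$ and $J\in\mathcal Q(\mathbb R^n)$. Let $X$ be a nonempty open set on which $J$ does not coincide with a homothety. Then, for uncountably many $r\in\mathcal P$, the set $X$ meets at least two components of $\mathbb R^n\setminus Z_r$.*

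*Proof.* Write $DJ=cI+R$ almost everywhere, with $c,R$ bounded and Borel and $\operatorname{rank}R\le1$. Since $c$ is an eigenvalue of $DJ$, we may take $0\le c\le1$. Put $b(w)=Jw-c(w)w$, and regard $\pi=(c,b)$ as a locally bounded mapping into $\mathcal P$. Exterior derivatives below are taken in the sense of distributions.

*Step 1: closed forms.* The rows $\omega_j=dJ_j-c\,dw_j$ of $R$ satisfy $\omega_i\wedge\omega_j=0$. For $\xi\in\mathbb R^n$, consider the closed form
$$\Omega_\xi=d\langle\xi,w\rangle\wedge d\langle\xi,J\rangle=\sum_{i,j}\xi_i\xi_j\,dw_i\wedge\omega_j.$$
It satisfies $\Omega_\xi\wedge\omega_j=0$ for all $j$.

Suppose that $\theta$ is locally bounded and $\theta\Omega_\xi$ is closed. For every Lipschitz function $F$, mollifying $F$ shows that $d(F\theta\Omega_\xi)=dF\wedge\theta\Omega_\xi$. In particular, the form
$$\theta\Omega_\xi\wedge dJ_j=c\theta\Omega_\xi\wedge dw_j$$
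is closed. Hence the 3-form $d(c\theta\Omega_\xi)$ has zero exterior product with every $dw_j$. Since $n\ge4$, it vanishes. Consequently,
$$d(b_j\theta\Omega_\xi)=dJ_j\wedge\theta\Omega_\xi-dw_j\wedge c\theta\Omega_\xi=\omega_j\wedge\theta\Omega_\xi=0.$$
By induction, $\phi(\pi)\Omega_\xi$ is closed for every polynomial $\phi$.

*Step 2: disintegration.* Let $\nu$ be the image under $\pi$ of the finite measure $e^{-\|w\|^2}1_{\{R\ne0\}}\,dw$. Disintegrating this measure along $\pi$ gives matrix-valued Radon measures $\Theta^r$, concentrated on $Z_r$, with
$$R\,dw=\int\Theta^r\,d\nu(r).$$
Since $DJ=c_rI$ almost everywhere on $Z_r$, we have $R=0$ almost everywhere on $\pi^{-1}(r)$. Thus $\nu$ has no atoms. Also, $Z_r$ is Lebesgue null for all but countably many $r$, because these sets meet pairwise in at most one point.

Let $\tau$ be a test $(n-3)$-form. By Step 1, the image of $\Omega_\xi\wedge d\tau$ under $\pi$ is a compactly supported signed measure whose moments all vanish. It is therefore zero. Apply this to a countable $C^1$-dense family of forms $\tau$ and to the vectors $\xi=e_i+e_j$. For $\nu$-almost every $r$, the rows $\Theta_i$ of $\Theta=\Theta^r$ then satisfy

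$$dw_i\wedge d\Theta_j+dw_j\wedge d\Theta_i=0\quad\text{for all }i,j.\tag{3.1}$$

*Step 3: potentials.* Fix such an $r$. Taking $i=j$ in (3.1) gives $d\Theta_i=\sum_{k\ne i}\eta_{ik}\,dw_i\wedge dw_k$. Taking $i\ne j$ then gives $\eta_{ik}=\eta_{jk}$ for $k\ne i,j$. Thus $d\Theta_i=dw_i\wedge\eta$ for a single 1-form $\eta$, whose coefficients are linear combinations of first derivatives of $\Theta$.

Since $dw_i\wedge d\eta=0$ for all $i$, the form $\eta$ is closed, say $\eta=d\gamma$. Then each $\Theta_i+\gamma\,dw_i$ is closed. Hence there is a vector distribution $\Psi^r$ with
$$D\Psi^r=\Theta^r+\gamma I.$$

The Laplacian $\Delta\Psi^r_i=\sum_j\partial_j\Theta_{ij}+\eta_i$ is a sum of first derivatives of Radon measures. The gradient of the Newtonian kernel is locally integrable, so $\Psi^r\in L^1_{\rm loc}$. Outside $Z_r$ we have $\Theta=0$ and $\eta=0$. Therefore $\Psi^r$ has the form $c'w+b'$ on each component of $\mathbb R^n\setminus Z_r$.

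*Step 4: conclusion.* Suppose the lemma fails. By Steps 2 and 3, for $\nu$-almost every $r$ the function $\Psi^r$ agrees almost everywhere on $X$ with a single mapping $c'w+b'$.

Let $\zeta\in C_c^\infty(X;\mathbb R^n)$ satisfy $\int\zeta=0$ and $\int\langle\zeta,w\rangle=0$. Choose a matrix field $\Xi^0\in C_c^\infty(\mathbb R^n)$ whose row-wise divergence is $\zeta$. Since $\int\operatorname{tr}\Xi^0=-\int\langle\zeta,w\rangle=0$, we can write $\operatorname{tr}\Xi^0=\operatorname{div}F$ with $F\in C_c^\infty(\mathbb R^n;\mathbb R^n)$. The field
$$\Xi_{ij}=\Xi^0_{ij}-\frac{\delta_{ij}\operatorname{div}F-\partial_iF_j}{n-1}$$
is trace-free and has divergence $\zeta$. Therefore
$$\int\langle J,\zeta\rangle=-\int R:\Xi=-\int\langle\Theta^r,\Xi\rangle\,d\nu(r)=\int\langle\Psi^r,\zeta\rangle\,d\nu(r)=0.$$
It follows that $Jw=c'w+b'$ on $X$, and necessarily $c'\in[0,1]$. This contradicts the hypothesis. □

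Next we prove an intermediate value principle, valid in infinite dimensions too. Given $J\in\mathcal Q(H)$, say that a set $\mathcal F\subset\mathcal P$ *avoids* the ball $U=U(x,t)$ if one of the following holds:

- $\|Jx-r(x)\|\ge2t$ for all $r\in\mathcal F$;
- $J$ coincides on $U$ with a member of $\mathcal P\setminus\mathcal F$.

For $r\in\mathcal F$, the set $Z_r\cap U$ is empty in the first case and has at most one point in the second.

**Lemma 3.2.** *Let $J\in\mathcal Q(H)$ and $\mathcal P=\mathcal F_1\cup\mathcal F_2$, with $\mathcal F_1,\mathcal F_2$ closed. Suppose that $\mathcal F_1$ avoids a ball $U_2$ and $\mathcal F_2$ avoids a ball $U_1$. Then there is $r\in\mathcal F_1\cap\mathcal F_2$ such that $Z_r$ meets every polygonal path from $U_1$ to $U_2$.*

*Proof.* Suppose first that $H$ is finite-dimensional. Consider pairs $(O_1,O_2)$ of disjoint open sets such that each $O_i$ is either empty or has these properties: it meets $U_i$, it misses $U_{3-i}$, and $(O_i,p_i)$ is a cell for some $p_i\in\mathcal F_i$. Order the pairs by inclusion.

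Every chain has an upper bound. Indeed, if the union $O$ of its $i$-th members is nonempty, it is the union of an increasing sequence $O^k$ of nonempty members, with homotheties $p^k$. All the sets $\partial O^k$ meet one fixed segment from $O^1$ to $U_{3-i}$. Hence $(p^k)$ is bounded, and a subsequence converges to some $p\in\mathcal F_i$. Each point of $\partial O$ is a limit of points of $\partial O^k$, so $(O,p)$ is a cell.

By Zorn's lemma, there is a maximal pair $(O_1,O_2)$. Fill its nonempty cells to obtain $\tilde J\in\mathcal Q(H)$. Put $X_i=O_i$ if $O_i\ne\emptyset$, and $X_i=U_i$ otherwise. We claim that $\tilde J$ coincides with a homothety on $X_1\cup X_2$.

If not, Lemma 3.1 gives $r$, different from the $p_i$, such that $X_1\cup X_2$ meets two components of the complement of $Z=Z_r(\tilde J)$. By symmetry, assume $r\in\mathcal F_1$. Then $Z\cap X_2$ has at most one point, so $X_2\setminus Z$ lies in one component $G_2$. A different component $G_1$ meets $X_1$. Put $O_1'=O_1\cup G_1$.

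By Lemma 2.2(ii), or trivially if $O_1=\emptyset$, the set $O_1'$ is connected and open, misses $X_2$, and has boundary in $Z\setminus O_1$. This boundary therefore misses $O_1\cup O_2$, so $(O_1',r)$ is a cell of $J$. The set $\partial O_1'\cap U_2$ has at most one point. Hence $U_2\setminus\partial O_1'$ is connected, and since it meets $X_2$, it follows that $O_1'$ misses $U_2$.

Finally, $O_1'\ne O_1$. Otherwise $O_1$ would be nonempty and $\partial O_1\subset Z_r\cap Z_{p_1}$ would have at most one point, although it separates $O_1$ from $U_2$. Thus $(O_1',O_2)$ contradicts maximality, and the claim is proved.

Let $r$ be the homothety given by the claim. If $O_i\ne\emptyset$, then $r=p_i\in\mathcal F_i$. If $O_i=\emptyset$, then $J=r$ on $U_i$, so $r\notin\mathcal F_{3-i}$ and again $r\in\mathcal F_i$. Hence $r\in\mathcal F_1\cap\mathcal F_2$, and both $O_i$ are nonempty. The connected set $U_1\setminus Z_r$ meets $O_1$ and misses $\partial O_1$, so it lies in $O_1$. Thus every path from $U_1$ to $U_2$ meets $Z_r$.

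Now let $H$ be arbitrary. Consider the finite-dimensional subspaces $V$ of dimension at least four that contain the centres of $U_1,U_2$ and their images under $J$. The hypotheses pass to $P_VJ|_V$, the balls $U_i\cap V$ and the sets $\{r\in\mathcal F_i:b_r\in V\}$. We obtain homotheties $r_V\in\mathcal F_1\cap\mathcal F_2$.

Fix an ultrafilter on this directed family containing all its tails, and let $c=\lim c_{r_V}$. Let $\Gamma$ be a polygonal path from $U_1$ to $U_2$. For all large $V$, there is $v_V\in\Gamma$ with $P_VJv_V=r_V(v_V)$. By compactness, $v_V\to v\in\Gamma$. Hence
$$b_{r_V}=P_VJv_V-c_{r_V}v_V\longrightarrow Jv-cv\quad\text{in norm}.$$
So $r_V$ converges to some $r\in\mathcal F_1\cap\mathcal F_2$, which does not depend on $\Gamma$, and $v\in Z_r$. □

**Lemma 3.3.** *Let $J\in\mathcal Q(H)$.*

(i) *If $J\notin\mathcal P$, then $H\setminus Z_p$ is disconnected for some $p\in\mathcal P$.*

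(ii) *Let $(O,p)$ be a cell, let $w\notin O$ with $d=\|Jw-p(w)\|>0$, and let $0<\kappa\le1/2$. Then there is a cell $(O',p')$ with*
$$O\subset O',\qquad O'\cap U(w,d/4)=\emptyset,\qquad \|p'(w)-p(w)\|+d\,|c_{p'}-c_p|=\kappa d.$$

*Proof.* (i) There are points $x_1,x_2$ such that no homothety agrees with $J$ at both. Otherwise $Jx-Jy=c(x,y)(x-y)$ for all $x\ne y$. The three factors belonging to any noncollinear triple are then equal, which forces $J\in\mathcal P$.

By compactness of $[0,1]$, the number $m=\inf_{r\in\mathcal P}\max_i\|Jx_i-r(x_i)\|$ is positive. Apply Lemma 3.2 to
$$U_i=U(x_i,m/2),\qquad \mathcal F_i=\{r:\|Jx_{3-i}-r(x_{3-i})\|\ge m\}.$$
The resulting set $Z_r$ separates $x_1$ from $x_2$.

(ii) The ball $U_2=U(w,d/4)$ misses $Z_p\supset\partial O$, so it misses $O$. Fill $(O,p)$ to obtain $\tilde J$, and choose a ball $U_1\subset O$. Put $\Delta(r)=\|r(w)-p(w)\|+d|c_r-c_p|$. With respect to $\tilde J$, the set $\{\Delta\le\kappa d\}$ avoids $U_2$, and $\{\Delta\ge\kappa d\}$ avoids $U_1$.

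Lemma 3.2 gives $p'$ with $\Delta(p')=\kappa d$ such that $Z=Z_{p'}(\tilde J)$ meets all polygonal paths from $U_1$ to $U_2$. Since $p'\ne p$, Lemma 2.2(ii) applies to $O$ and $Z$. Its component $G$ is polygonally connected and meets $U_1$, so it misses $U_2$. Take $O'=O\cup G$. □

Now fix admissible data and $f\in H$. The set
$$\mathcal S=\{s=(u,x,y,z):x\in Au,\ y\in Bu,\ z\in Cu\}$$
is closed in $H^4$, and $w(s)=gu+f-N(x,y,z)$ is Lipschitz on it.

**Lemma 3.4.** *There is a constant $L\ge1$ with the following properties.*

(i) *For all $p\in\mathcal P$ and $s\in\mathcal S$, there is $s'\in\mathcal S$ with $gu'=p(w(s'))$ and*
$$\|s'-s\|+\|w(s')-w(s)\|\le L\|gu-p(w(s))\|.$$

(ii) *For all $s\in\mathcal S$ and $c\in[0,1]$, we have $\|w(s)\|\le L(1+\|gu-cw(s)\|)$.*

*Proof.* Fix $\theta>1$ with $\theta\ell<\alpha$. Put $\gamma=\min(\sigma,\alpha-\theta\ell)$ and $\Lambda=\max(\delta,\theta(\beta_1\mu_1+\ell))$. Consider the residual
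$$e(s)=gu-p(w(s))=(1-c_p)gu+c_p(N(x,y,z)-f)-b_p.$$
Given $s\in\mathcal S$ and $u'\in H$, choose $s'=(u',x',y',z')\in\mathcal S$, as in [8], with $\|x'-x\|\le\theta\mu_1\|u'-u\|$ and similarly for $y',z'$. Then

$$\langle e(s')-e(s),u'-u\rangle\ge\gamma\|u'-u\|^2,\qquad\|e(s')-e(s)\|\le\Lambda\|u'-u\|.\tag{3.2}$$

For $u'=u-\gamma\Lambda^{-2}e(s)$, this gives $\|e(s')\|^2\le(1-\gamma^2/\Lambda^2)\|e(s)\|^2$. Iterating produces a sequence in $\mathcal S$ whose total length is at most a constant times $\|e(s)\|$. Its limit satisfies (i).

For (ii), take $p(w)=cw$ and $u'=0$. By (3.2), $\gamma\|u\|\le\|e(s)\|+\|e(s')\|$. Since $A0,B0,C0$ are bounded, $e(s')$ and $w(s')$ are bounded independently of $s$ and $c$. Finally, $\|w(s)-w(s')\|$ is at most a constant times $\|u\|$. □

If $J_M\in\mathcal P$, then Lemma 3.4(i) with $p=J_M$ already solves (2.2). In the remaining case we use the following scheme.

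**Algorithm 3.1.** Let $J=J_M\in\mathcal Q(H)\setminus\mathcal P$ and $\kappa=1/(5L)$. Write $s_k=(u_k,x_k,y_k,z_k)$, $w_k=w(s_k)$ and $c_k=c_{p_k}$.

Choose $p_0$ by Lemma 3.3(i), and $s_0\in\mathcal S$ with $gu_0=p_0(w_0)$ by Lemma 3.4(i). Let $O_0$ be a component of $H\setminus Z_{p_0}$ that does not contain $w_0$.

Suppose that $(O_k,p_k)$ is a cell, $w_k\notin O_k$ and $gu_k=p_k(w_k)$. Put
$$d_k=\|Jw_k-gu_k\|,$$
and stop if $d_k=0$. Otherwise, choose by Lemma 3.3(ii) a cell $(O_{k+1},p_{k+1})$ with

$$O_k\subset O_{k+1},\qquad O_{k+1}\cap U(w_k,d_k/4)=\emptyset,\tag{3.3}$$

$$\|p_{k+1}(w_k)-p_k(w_k)\|+d_k|c_{k+1}-c_k|=\kappa d_k.\tag{3.4}$$

Then choose by Lemma 3.4(i) a point $s_{k+1}\in\mathcal S$ with $gu_{k+1}=p_{k+1}(w_{k+1})$ and

$$\|s_{k+1}-s_k\|+\|w_{k+1}-w_k\|\le d_k/5.\tag{3.5}$$

By (3.3) and (3.5), $w_{k+1}\notin O_{k+1}$, so the iteration can continue.

**Remark 3.1.** The algorithms in [7] need a contraction property of one fixed mapping. Here only the auxiliary problems of Lemma 3.4 are contractive, and convergence comes from the nesting of the cells. Since Lemma 3.3 is not constructive, we use Algorithm 3.1 as an existence scheme.

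## 4. Existence and convergence theorems

We call $J_M$ *asymptotically radial* if

$$\operatorname{dist}\big(J_Mw,\{tw:0\le t\le1\}\big)=o(\|w\|)\quad\text{as }\|w\|\to\infty.\tag{4.1}$$

This holds when $M$ has bounded domain or bounded range, since then $J_M$ or $I-J_M$ is bounded.

**Theorem 4.1.** *Let $\dim H\ge4$, and let $M$ be maximal monotone with $J_M$ quasi-umbilical and asymptotically radial. Then $M$ is unconditional. Moreover, if $J_M\notin\mathcal P$, then for all admissible data and all $f$, Algorithm 3.1 either stops at a solution of (2.1) or converges strongly to one.*

*Proof.* The case $J_M\in\mathcal P$ was settled above, and $d_k=0$ means that $s_k$ solves (2.2). So assume that $d_k>0$ for all $k$. It suffices to show that $\sum d_k<\infty$. Indeed, (3.5) then gives $s_k\to s\in\mathcal S$, and $d_k\to0$ gives $gu=Jw(s)$.

*Step 1: the sequence $(w_k)$ is bounded.* Fix $o\in O_0$. The segment from $o$ to $w_k$ contains a point $v=tw_k+(1-t)o$ of $\partial O_k$. Since $p_k(v)=Jv$, we have
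$$gu_k=Jv+c_k(w_k-v).$$
By (4.1), there is a constant $L'$, independent of $k$, such that $\|Jv-c'v\|\le\|v\|/(2L)+L'$ for some $c'\in[0,1]$. With $c=tc'+(1-t)c_k\in[0,1]$, we obtain
$$\|gu_k-cw_k\|\le\frac{\|w_k\|+\|o\|}{2L}+L'+\|o\|.$$
Lemma 3.4(ii) now bounds $\|w_k\|$.

*Step 2: a length estimate.* Since $d_k>0$, we have $w_k\notin\overline{O_k}$. Let $W_k$ be the component of $H\setminus\overline{O_k}$ containing $w_k$. Then $J=p_k$ on $\partial W_k\subset\partial O_k$. By (3.3) and (3.5), $W_{k+1}\subset W_k$.

Let $l\le m$. Suppose that a closed ball $\overline{U(o,t)}$ misses $W_l$, that $\operatorname{diam}W_m>2t$, and that $\|w_k-o\|\le\varrho$ for $l\le k\le m$. In particular, $t<\varrho$. We claim that

$$\kappa\sum_{k=l}^md_k\le152\,\varrho^2/t.\tag{4.2}$$

Since $W_m$ is connected, it contains a point $w'$ with $\|w'-w_m\|=t$. Choose a unit vector $e$ orthogonal to $w_m-o$ and $w'-o$. Consider the polygonal paths
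$$\Gamma:\ o+te\to w_m+te\to w_m,\qquad\Gamma':\ o-te\to w'-te\to w'.$$
Both have length at most $3\varrho$ and stay within $3\varrho$ of $o$. Their distance from each other is at least $t$.

For $l\le k\le m$, let $v_k$ and $v_k'$ be the first points of $\Gamma$ and $\Gamma'$ in $\overline{W_k}$. These points lie in $\partial W_k$ and occur along the paths in the order of $k$. Put $q_k=p_{k+1}-p_k$ for $l\le k<m$. The mapping $p_{k+1}-J$ is 2-Lipschitz and vanishes at $v_{k+1}$, so
$$\|q_k(v_k)\|=\|p_{k+1}(v_k)-Jv_k\|\le2\|v_{k+1}-v_k\|.$$
Hence $\sum\|q_k(v_k)\|\le6\varrho$, and likewise $\sum\|q_k(v_k')\|\le6\varrho$. Since
$$q_k(v_k)-q_k(v_k')=(c_{k+1}-c_k)(v_k-v_k'),$$
it follows that $\sum|c_{k+1}-c_k|\le12\varrho/t$.

Moreover, $\|w_k-v_k\|\le4\varrho$, and so $d_k\le2\|w_k-v_k\|\le8\varrho$. By (3.4),
$$\kappa d_k\le\|q_k(v_k)\|+12\varrho\,|c_{k+1}-c_k|.$$
Summing over $l\le k<m$ and adding $\kappa d_m\le2\varrho$ proves (4.2).

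*Step 3: summability.* Suppose first that $\inf_k\operatorname{diam}W_k>0$. Apply (4.2) with $l=0$, a small closed ball in $O_0$, and the bound from Step 1. Letting $m\to\infty$ gives $\sum d_k<\infty$.

Otherwise, $\operatorname{diam}W_k\to0$. For each $j\ge0$, put $t=2^{-j}$. The indices $k$ with $2t<\operatorname{diam}W_k\le4t$ form a finite interval $[l,m]$, possibly empty. If it is nonempty, choose $o$ with $\|o-w_l\|=6t$. Then (4.2) applies with $\varrho=10t$, so the sum of $d_k$ over this interval is at most a constant times $2^{-j}$. These intervals contain all but finitely many indices, and again $\sum d_k<\infty$. □

**Remark 4.1.** For these $M$, Theorem 4.1 gives the existence assertion of [7, Theorem 4.1] with (2.3) replaced by $\ell<\alpha$. Two families of examples are the following.

- The subdifferential of any proper lower semicontinuous convex function of $\|v\|$. Here $J_Mw=\tau(w)w$ with $0\le\tau\le1$.
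- Any $M$ with $J_Mw=w/2+\gamma(\tau(w))$, where $\tau:H\to\mathbb R$ is 1-Lipschitz and $\gamma:\mathbb R\to H$ is bounded and $\frac12$-Lipschitz.

The converse needs no condition at infinity.

**Theorem 4.2.** *Let $\dim H\ge4$, and let $M$ be maximal monotone with $J_M$ not quasi-umbilical. Then there are a bounded self-adjoint strongly monotone linear mapping $g$, a single-valued strongly monotone Lipschitz mapping $A$, and $f\in H$ with the following property. For every $\varepsilon>0$, there is an $\varepsilon$-Lipschitz mapping $B:H\to CB(H)$, whose values consist of at most three points of norm at most $\varepsilon$, such that*

$$f\in Au+Bu+M(gu)\tag{4.3}$$

*has no solution. In particular, $M$ is not unconditional.*

*Proof.* By Rademacher's theorem, there are $f\in H$ and orthogonal planes $E,E'$ such that $e\mapsto P_{E'}J_M(f+e)$ has an invertible derivative $D:E\to E'$ at $0$. Define $T:H\to E$ and $h:E\to E$ by
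$$Tv=D^{-1}P_{E'}(v-J_Mf),\qquad h(e)=TJ_M(f+e).$$
The function
$$\omega(t)=\sup_{0<\|e\|\le t}\frac{\|h(e)-e\|}{\|e\|}$$
is bounded and nondecreasing, and $\omega(0+)=0$. Choose $t_0>0$ with $\omega(2t_0)\le1/3$. Put
$$\psi(t)=\frac{t^2}{t_0}+\int_0^{4t}\omega(s)\,ds,\qquad\chi(\zeta)=\big(\|\zeta\|-\psi(\|\zeta\|)\big)_+\frac{\zeta}{\|\zeta\|},\qquad\chi(0)=0.$$
Then $\psi$ is increasing, $\psi(t)=o(t)$ as $t\to0$, and $\psi(t)>2t\,\omega(2t)$ for $t>0$. The mapping $\chi:E\to E$ is Lipschitz, and $\|\chi\|\le t_0$.

Let $0<\|e\|\le2t_0$ and $\zeta=h(e)$. Then $\|e\|\le2\|\zeta\|$ and $\|e-\zeta\|\le\|\zeta\|/2$. Hence
$$\|e-\zeta\|<\min\big(\|\zeta\|,\psi(\|\zeta\|)\big).$$
The vector $\zeta-\chi(\zeta)$ has the direction of $\zeta$, and its norm is this minimum. Therefore

$$\langle e-\chi(\zeta),\zeta\rangle>0,\qquad\|e-\chi(\zeta)\|\le2\psi(\|\zeta\|).\tag{4.4}$$

Let $k_0$ be a Lipschitz constant of $\chi\circ D^{-1}$, and put $\lambda=1/(1+k_0^2)$. Define
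$$g=I-(1-\lambda)P_{E'},\qquad Au=gu-\chi(Tgu).$$
To check that $A$ is strongly monotone, write $u-u'=a+a'$ with $a'=P_{E'}(u-u')$. Since $\chi$ takes values in $E\perp E'$,
$$\langle Au-Au',u-u'\rangle\ge\|a\|^2+\lambda\|a'\|^2-k_0\lambda\|a\|\|a'\|\ge\frac\lambda2\|u-u'\|^2.$$

Let $Y$ be the mapping of Lemma 2.3 on the plane $E$. For $t>0$, put
$$Bu=-3\psi(t)\,Y(Tgu/t).$$
The Lipschitz constant of $B$ is $O(\psi(t)/t)$. So we may fix $t$ such that this constant is at most $\varepsilon$ and $3\psi(t)\le\min(\varepsilon,t_0)$.

Suppose that $u$ solves (4.3), and put $\zeta=Tgu$. Then $gu=J_M(f+e)$, where $e\in E$ satisfies
$$e-\chi(\zeta)\in3\psi(t)\,Y(\zeta/t).$$
Thus $\zeta=h(e)$ and $\|e\|\le2t_0$. Also $e\ne0$, since $e=0$ would give $e-\chi(\zeta)=0$. By (4.4), $3\psi(t)\le2\psi(\|\zeta\|)$, so $\|\zeta\|>t$. Lemma 2.3 then gives
$$e-\chi(\zeta)=-3\psi(t)\,\zeta/\|\zeta\|,$$
which contradicts the first inequality in (4.4).

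For $\varepsilon<\lambda/2$, these data are admissible with $N(x,y,z)=x+y$ and $C\equiv\{0\}$. □

Theorems 4.1 and 4.2 together give the characterization.

**Theorem 4.3.** *Let $\dim H\ge4$, and let $M$ be maximal monotone with bounded domain or bounded range, or more generally with (4.1). Then $M$ is unconditional if and only if $J_M$ is quasi-umbilical. For $H=\mathbb R^n$, this means that almost everywhere $DJ_M$ is a scalar matrix plus a matrix of rank at most one.*

For case (a) of Section 2, no boundedness assumption is needed.

**Theorem 4.4.** *Let $\dim H\ge4$, and let $K\subset H$ be nonempty, closed and convex. Then $\partial I_K$ is unconditional if and only if $K$ is a closed ball, a compact segment (possibly a point), or $H$.*

*Proof.* If $K=H$, then $P_K\in\mathcal P$. If $K$ is a ball or a segment, each mapping $e\mapsto P_{E'}P_K(w+e)$ takes its values in a line, and Theorem 4.1 applies.

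Conversely, let $\partial I_K$ be unconditional. By Theorem 4.2, $P_K\in\mathcal Q(H)$. If $P_K\in\mathcal P$, then $K$ is a point or $H$. Otherwise, Lemma 3.3(i) gives $p(w)=cw+b$ such that $H\setminus Z_p$ is disconnected.

We use the fact that a closed convex set with disconnected complement contains a hyperplane. Indeed, its complement is a union of open half-spaces. Two of these in different components are disjoint, hence parallel. A half-space not parallel to them would meet both, so all are parallel and the set is a slab.

If $c=0$, then $Z_p=b+\partial I_K(b)$ is closed and convex, so it contains a hyperplane. Hence $K$ lies in a line.

If $c=1$, then $Z_p+b=\{v\in K:-b\in\partial I_K(v)\}$ is closed and convex. Hence $K$ contains a hyperplane.

Let $0<c<1$, and suppose that $K$ contains no hyperplane. Then $H\setminus K$ is nonempty and connected. Let $o$ be the fixed point of $p$. The set
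$$\Sigma=p(Z_p)=\{v\in K:v-o\in\partial I_K(v)\}$$
has disconnected complement and lies in $\partial K\cup\{o\}$. If $K$ had empty interior, $H\setminus K$ would be a dense connected subset of $H\setminus\Sigma$, which is impossible. If some $v\in\partial K$ were not in $\Sigma$, the same would be true of
$$(H\setminus K)\cup\{v\}\cup(\operatorname{int}K\setminus\{o\}).$$
Thus $\operatorname{int}K\ne\emptyset$ and $\partial K\subset\Sigma$.

For $v,v'\in\partial K$, we now have $\langle v-o,v'-v\rangle\le0$, and the same with $v,v'$ interchanged. Hence
$$\big|\,\|v'-o\|^2-\|v-o\|^2\big|\le\|v'-v\|^2.$$
So $\|P_Kw-o\|^2$ has zero derivative on $H\setminus K$ and is constant there. Since $P_K(H\setminus K)$ is dense in $\partial K$, the boundary of $K$ lies on a sphere centred at $o$. Each side of this sphere lies either in $K$ or outside $K$. As $K\ne H$ is convex and has interior points, it is the closed ball.

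It remains to exclude lines, rays, and sets $K\ne H$ containing a hyperplane. In each case, there are orthonormal vectors $e,e'$ such that $K+te\subset K$ for $t\ge0$ and $a=\sup_{v\in K}\langle v,e'\rangle<\infty$. Let $A$ be the rotation through $\pi/4$ in their plane with $A^2e'=e$, extended by the identity on the orthogonal complement. Both $A$ and $g=A^{-1}$ are strongly monotone. If $v=gu\in K$ and $v^*\in\partial I_K(v)$, then
$$\langle Au+v^*,e\rangle\le\langle A^2v,e\rangle=\langle v,e'\rangle\le a.$$
Hence $(a+1)e\in Au+\partial I_K(gu)$ has no solution. □

**Corollary 4.1.** *Let $\dim H\ge4$, and let $\varphi:H\to\mathbb R$ be continuous and sublinear. Then $\partial\varphi$ is unconditional if and only if either $\varphi(v)=t\|v\|+\langle o,v\rangle$ for some $t\ge0$ and $o\in H$, or $\varphi$ is the maximum of two continuous linear functionals.*

*Proof.* The function $\varphi$ is the support function of a bounded closed convex set $K$, and $J_{\partial\varphi}=I-P_K$. This mapping is quasi-umbilical exactly when $P_K$ is. Apply Theorems 4.3 and 4.4. □

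**Remark 4.2.** For a compact convex $K\subset\mathbb R^n$ and admissible single-valued data, Brouwer's theorem always gives a solution. The failure in Theorem 4.4 for a cube, a simplex or a non-spherical ellipsoid in $\mathbb R^4$ is therefore caused by the multivalued term.

**Remark 4.3.** Condition (4.1) cannot simply be omitted from Theorem 4.1. The projection onto a half-space is quasi-umbilical, but the half-space is excluded by Theorem 4.4. We have not determined the exact condition at infinity for general $M$. We also leave open the characterization in dimensions two and three, where Definition 2.2 is vacuous and the proof of Lemma 3.1 does not apply.
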